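# Active Tolerant Testing of Graph Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blum and Hu showed that the error of the best union of $d$ intervals can be estimated, under an arbitrary unknown distribution, from a number of labels independent of $d$. Unions of intervals are the labelings of a path that cut few edges. We determine the families of graphs on which the same phenomenon occurs. For every weighted graph without a $K_r$ minor, every distribution on its vertices and every budget $d$, we estimate the error of the best labeling of cut weight at most $d$, up to $\pm\epsilon$ in the error and a factor $1+\epsilon$ in the budget. The number of label queries depends only on $r$ and $\epsilon$. In a family that excludes no minor, no such bound holds, even for non-tolerant testing with an arbitrary constant factor in the budget.

The main tool is a structural theorem. A $K_r$-minor-free graph has a random edge set of weight $O_{r,\epsilon}(d)$ that is likely to contain a close approximation of any given cut of weight $d$. The closest earlier construction, for planar bisection, has weight $O_\epsilon(d\log n)$.

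## 1 Introduction

A survey team wants to classify every parcel on a large map, and hopes that the two classes are separated by a reasonably short border. Finding that border may take a great many labels. Can a handful of labels reveal how accurate the best border of a given length would be?

**Short boundaries:** We model the examples as the vertices of a known weighted graph, and take as hypotheses the labelings that cut edges of total weight at most $d$. This is the bias behind mincut methods in semi-supervised learning [BC01] and perimeter penalties in image segmentation. On a path, the class is essentially that of unions of $d/2$ intervals, and learning it takes $\Omega(d)$ labels. Blum and Hu [BH18] proved that its best error can nevertheless be estimated from $O(\epsilon^{-6}\log\frac1\epsilon)$ labels, chosen from an unlabeled sample of an arbitrary distribution. We ask which property of the line makes this possible, and show that it is the exclusion of a minor.

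**The difficulty beyond the line:** The algorithm of [BH18] spends a small part of the budget to split the line into blocks that are simple enough to learn. Weighted trees already resist this approach. Take a deep binary tree with the uniform distribution on its leaves, in which each level consists of equal edges of total weight $d$. After deleting edges of weight $\epsilon d$, the root is still joined to a $1-\epsilon$ fraction of the leaves, and a hypothesis may spend its budget on any level. A planar graph can interleave such trees with grids at arbitrarily many scales. Separator theorems do not apply directly, because they remove a fraction of the *total* edge weight, which may be arbitrarily larger than $d$.

## 2 Our Results

We show (Theorem 8) that on $K_r$-minor-free graphs, the distance to the labelings of cut weight at most $d$ can be approximated with $q(r,\epsilon)$ non-adaptive label queries. The guarantee is the bi-criteria one of [BH18]: an additive $\epsilon$ in the distance and a factor $1+\epsilon$ in $d$. The edge weights, the degrees and the unknown distribution are unrestricted, and the unlabeled sample is linear in the VC-dimension. This covers all trees, planar graphs, and graphs of bounded genus or treewidth. For the objective "error plus a multiple of the cut", and for unweighted forests, the guarantee is purely additive (Corollary 10).

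We then show (Theorem 12) that every graph with a large enough clique minor carries weights and a distribution that defeat any given number of queries. Hence **a family of graphs admits such estimation from boundedly many labels, for all weights and distributions, if and only if it excludes a minor** (Corollary 13).

The upper bound rests on a light spanner for cuts (Theorem 5). Before seeing any label, we can contract the graph to total weight $O_{r,\epsilon}(d)$, so that with high probability the best hypothesis survives up to a small change. To build the spanner we prove the Patch Lemma (Lemma 4). It finds a region that either meets the rest of the graph mainly near a few points, as a square in a grid does, or can be collapsed at almost no cost, as a slab of a tree can.

We count labels and unlabeled examples, and make no claim about running time. The function $q$ is large: for planar graphs our proof gives a tower of four exponentials in $\mathrm{poly}(1/\epsilon)$. If a factor $O(r/\epsilon)$ in the budget is acceptable, then $O(\epsilon^{-4})$ labels suffice (Proposition 11).

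## 3 Preliminaries and Related Work

### 3.1 Cut Classes and Distance Approximation

Let $G=(V,E,w)$ be a finite graph with nonnegative edge weights, and let $\mathcal D$ be a distribution on $V$. A labeling $g:V\to\{0,1\}$ *cuts* the edges whose endpoints it labels differently, and $\mathrm{cut}(g)$ is their total weight. For $d>0$, define

$$\mathcal C(d)=\{g:\mathrm{cut}(g)\le d\},\qquad \mathrm{opt}(f,d)=\min_{g\in\mathcal C(d)}\mathrm{dist}_{\mathcal D}(f,g),$$

where $\mathrm{dist}_{\mathcal D}(f,g)=\Pr_{x\sim\mathcal D}[f(x)\ne g(x)]$. A number $\hat\alpha$ is an *$\epsilon$-estimate* if

$$\mathrm{opt}(f,(1+\epsilon)d)-\epsilon\ \le\ \hat\alpha\ \le\ \mathrm{opt}(f,d)+\epsilon .$$

In the *active* model [BBBY12], the algorithm knows $G$ and $d$, receives independent unlabeled examples from $\mathcal D$, and may query $f$ only on those examples.

### 3.2 Earlier Work

Kearns and Ron [KR00] tested unions of intervals with a factor $1/\epsilon$ in the number of intervals. Balcan, Blais, Blum and Yang [BBBY12] removed that factor, and Blum and Hu [BH18] added tolerance. Backurs, Blum and Gupta [BBG20] obtained similar estimators for Lipschitz functions in fixed dimension, and Kong and Valiant [KV18] studied linear models.

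Boundary size has been tested outside the line in more restricted senses. The surface area testers of [KNOW14, Nee14] are non-tolerant and work with a specific measure. Fischer and Yahalom [FY11] give distribution-free, non-tolerant tests that each color class in a tree is connected, with query complexity growing with the number of colors. Minor-free structure is also central to testing unknown graphs of bounded degree [BSS08], but there one may alter a small fraction of all the edges.

The closest precedent for Theorem 5 is due to Fox, Klein and Mozes [FKM15]. They contract a planar graph to weight $O_\epsilon(\log n)$ times its minimum bisection, while approximately preserving the cost and balance of that bisection. Their construction runs in polynomial time. Ours is existential, but it covers every excluded minor and has no logarithm, which is essential for a label bound independent of the graph. The sequence of contracting and then deleting a few edges follows Klein's framework [Kle08]. The use of minimax to pass between cuts and metrics follows Räcke [Räc08] and Moitra [Moi09].

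### 3.3 Graphs Without a $K_r$ Minor

Throughout, $r\ge3$, so subdividing edges preserves $K_r$-minor-freeness. We use two known results. The first is the strong-diameter form of the theorem of Klein, Plotkin and Rao [KPR93]; see [AGMW10] and, for the stated bound on $\beta$, [Fil19, Theorem 3].

**Lemma 1.** *There is $\beta=O(r)$ such that for every $K_r$-minor-free graph with positive edge lengths $\ell$ and every $\Delta>0$, there is a random partition of the vertices with two properties. Each part induces a connected subgraph of diameter at most $\Delta$, and each edge $e$ joins different parts with probability at most $\beta\ell_e/\Delta$.*

A graph has *treedepth* at most $h$ if its vertices can be arranged in a rooted forest with at most $h$ levels, so that every edge joins a vertex to one of its ancestors. The forest can always be chosen so that the subtree of each vertex induces a connected subgraph.

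**Lemma 2.** *For every $\eta>0$ there is $h=h(r,\eta)$ such that every edge-weighted $K_r$-minor-free graph can be brought to treedepth at most $h$ by deleting at most an $\eta$ fraction of its edge weight.*

This combines two theorems. For every integer $a\ge2$, the edges split into $a$ classes such that deleting any one class leaves treewidth bounded in terms of $r$ and $a$ [DDO+04]. A graph of treewidth $t$ has a random vertex set, containing each vertex with probability at most $1/a$, whose removal leaves treedepth bounded in terms of $t$ and $a$ [DS19, Theorem 28]. Deleting the lightest class and then the edges touching the random set costs at most a $3/a$ fraction in expectation. For planar graphs, $h$ is polynomial in $1/\eta$ [DS19].

### 3.4 Networks

A *network* $N$ is a finite graph without isolated vertices in which every edge has a positive weight and a positive length. We regard each edge as a segment of its length, and write $\rho$ for the shortest-path distance between points. A point $p$ inside an edge has the weight $w(p)$ of that edge. The *volume* $\nu$ is the measure that gives a segment of an edge its length times its weight.

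Some vertices of degree one are designated as *ends*. An end has the weight of its edge, and $b(N)$ is the total weight of the ends. *Cutting* at a point inside an edge replaces that point by two new ends. A *piece* of $N$ is a union of components left after finitely many cuts. It is itself a network, whose ends are the old and new ends that it contains. Cutting does not decrease distances or create a $K_r$ minor.

Let $\varphi$ be piecewise linear and $1$-Lipschitz. For all but finitely many $t$, the set $\varphi^{-1}(t)$ consists of finitely many points inside edges, at which $\varphi$ is strictly monotone. We cut only at such levels. Integrating along each edge gives the coarea inequality

$$\int_I w(\varphi^{-1}(t))\,dt\le\nu(\varphi^{-1}(I))\tag{1}$$

for every interval $I$. Equality holds when all slopes are $\pm1$.

**Lemma 3.** *For every $\Delta>0$, a $K_r$-minor-free network can be cut at points of total weight at most $2\beta\nu(N)/\Delta$, so that every resulting component has diameter at most $\Delta$ in its own metric. The two sides of each cut lie in different components.*

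*Proof.* Subdivide the edges to length at most $\Delta/2$, and apply Lemma 1 with diameter $\Delta/2$. Fix a partition in which the weight of the edges between parts is at most its expectation. Cut these edges at their midpoints. ∎

## 4 The Patch Lemma

Let $X$ be a piece of $N$, and let $Q$ be a finite nonempty set of points of $N$, called *landmarks*. The *radius* of $(X,Q)$ is $\max_{x\in X}\rho(x,Q)$, and its *price* is

$$\mathrm{price}(X,Q)=\sum_{p\text{ an end of }X}w(p)\,\rho(p,Q).$$

Distances here are measured in $N$. Given parameters $\gamma$ and $M$, we call $(X,Q)$ a *patch* if $\nu(X)>0$ and it is of one of two kinds:

1. *flat:* $|Q|\le M$ and $\mathrm{price}(X,Q)\le\gamma\,\nu(X)$;
2. *radial:* $|Q|=1$ and $\mathrm{price}(X,Q)\le(1+\gamma)\,\nu(X)$.

**Lemma 4 (Patch Lemma).** *For every $r\ge 3$ and $\gamma\in(0,\frac1{10})$ there are $L$ and $M$ with the following property. Let $N$ be a nonempty $K_r$-minor-free network, and let $\lambda>0$ satisfy $\lambda\, b(N)\le\nu(N)$. Then $N$ has a patch $(X,Q)$ of radius at most $\lambda$ with $\lambda\, b(X)\le2L\,\nu(X)$.*

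The proof grows regions away from small separators. If there is no flat patch, their volume grows like a small power of the radius. Once the volume is large, the absence of a radial patch raises the exponent above one. But the regions overlap only linearly often, so their total volume cannot grow that fast.

*Proof.* Put $\kappa=\gamma/(10r)$, $\delta=2e^{4/(\gamma\kappa)}$ and $s_1=4\delta$. For $j=1,\dots,r$, put

$$\tau_j=\big(128\,s_j^{2+4/\gamma}/\kappa\big)^{2/\gamma},\qquad s_{j+1}=5\tau_j .$$

Finally, put

$$L=\frac{24\tau_r^2}{\gamma\kappa},\qquad h=h\Big(r,\frac1{2\beta L}\Big),\qquad M=(r2^h)^h .$$

Rescale the lengths together with $\lambda$ so that $\lambda=L$, and rescale the weights so that $\nu(N)=1$. Then $b(N)\le1/L$. Write $\mathrm{price}^+(X,Q)=\mathrm{price}(X,Q)+b(X)$. It suffices to find a patch of radius at most $L$ whose defining inequality holds with $\mathrm{price}^+$ in place of the price, since this forces $b(X)\le2\nu(X)$.

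**Step 1: A hierarchy of small separators.** Use Lemma 3 with $\Delta=1$ to divide $N$, without yet cutting it, into closed connected *clusters* of diameter at most $1$. The clusters meet at *junctions* of total weight at most $2\beta$. Let $\Gamma$ be the graph on the clusters in which an edge carries the total weight of the junctions between its two clusters. It has no $K_r$ minor.

By Lemma 2, we can delete edges of weight at most $1/L$ from $\Gamma$ to reach treedepth at most $h$. Cut $N$ at the corresponding junctions, and leave the other junctions intact. A patch of the resulting network is a patch of the original one, with no larger radius or price. So we work in the new network from now on, and $b(N)\le3/L$.

Fix a forest for $\Gamma$ with at most $h$ levels and connected subtrees. For a cluster $c$, define:

- $\Omega_c$, the union of the clusters in the subtree of $c$;
- $Z_c$, the set of clusters outside this subtree that are adjacent to it, all of which are ancestors of $c$;
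- $F_c$, the set of junctions between $\Omega_c$ and the clusters of $Z_c$;
- $a_c(x)$, the distance from $x$ to the union of the clusters outside the subtree.

Thus $a_c$ vanishes outside $\Omega_c$ and equals $\rho(\cdot,F_c)$ on $\Omega_c$. When $c$ is a root, it is infinite on $\Omega_c$. If $c'$ is a descendant of $c$, then $a_{c'}\le a_c$. If $\Omega_c$ and $\Omega_{c'}$ intersect, then one of the two subtrees contains the other.

Call $c$ *narrow* if $|Z_c|<r$. Roots are narrow. Every cluster has at most $(r-1)2^h$ children that are not narrow. Otherwise $r$ of them would have the same set $Z$, of size at least $r$. Contracting their subtrees would give a $K_{r,r}$ minor, and hence a $K_r$ minor.

The *core* of a narrow cluster $c$ consists of $c$ and the descendants reachable from it through non-narrow clusters only. By the last paragraph, a core has at most $M$ clusters.

We distinguish two cases according to the volume of

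$$B=\{x:\ \delta<a_c(x)\le4\delta\text{ for some narrow }c\}.$$

**Step 2: The case $\nu(B)\le\gamma/10$.** For narrow $c$, define the $1$-Lipschitz function

$$\varphi_c(x)=\min\Big\{a_c(x)-3\delta,\ \ 2\delta-\max_{c'}a_{c'}(x)\Big\}.$$

Here $c'$ ranges over the narrow proper descendants of $c$, and an empty maximum is $0$.

The sets $\{\varphi_c>0\}$ are pairwise disjoint. Indeed, two clusters sharing such a point $x$ would be an ancestor and a descendant $c'$, giving both $a_{c'}(x)>3\delta$ and $a_{c'}(x)<2\delta$. Moreover, every $x\notin B$ has $\varphi_c(x)\ge\delta$, where $c$ is the lowest narrow cluster with $a_c(x)>\delta$. Hence the sets $\{0<\varphi_c<\delta\}$ are disjoint subsets of $B$.

By (1), there is $t\in(0,\delta)$ for which the disjoint pieces $X_c=\{\varphi_c\ge t\}$ have new ends of total weight at most $\nu(B)/\delta$. These pieces cover the complement of $B$.

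Let $Q_c$ contain one point from each cluster in the core of $c$. We claim that $(X_c,Q_c)$ has radius at most $2\delta+1$. This is clear for points of the core. Any other $x\in X_c$ lies in $\Omega_{c'}$ for some narrow $c'$ whose parent is in the core. It is therefore within $2\delta$ of a cluster of $Z_{c'}$. That cluster lies in the subtree of $c$, since $a_c(x)>3\delta$, and so it belongs to the core. This proves the claim.

Consequently,

$$\sum_c\mathrm{price}^+(X_c,Q_c)\le(2\delta+2)\Big(\frac{\nu(B)}\delta+\frac3L\Big)\le\frac\gamma2\le\gamma\sum_c\nu(X_c).$$

Some $(X_c,Q_c)$ is therefore the required flat patch.

**Step 3: Choosing regions when $\nu(B)>\gamma/10$.** Consider the pairs $(c,o)$ with $c$ narrow and $o\in F_c$. Such a pair *sees* $x$ if $a_c(x)>\delta$ and $\rho(x,o)\le4\delta$. Every point of $B$ is seen by some pair.

A pair is *$j$-clean* if no point of $F_c$ has its distance from $o$ in $(s_j,4\tau_j]$. The set $F_c$ is covered by at most $r-1$ clusters, each of diameter at most $1$, and these $r$ intervals are more than $1$ apart. So every pair is $j$-clean for some $j\le r$. Fix $j$ such that the set $B'$ of points seen by $j$-clean pairs has volume at least $\kappa$. Write $s=s_j$ and $\tau=\tau_j$.

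Scan the $j$-clean pairs in order of nondecreasing depth of $c$. Keep $(c,o)$ unless we have already kept a pair $(c',o')$ such that $c$ is in the subtree of $c'$ and $\rho(o,o')\le5s$. Call the kept pairs $(c_i,o_i)$, and abbreviate $\Omega_i=\Omega_{c_i}$ and $F_i=F_{c_i}$. By construction,

$$i\ne k\ \text{ and }\ \Omega_i\cap\Omega_k\ne\emptyset\quad\Longrightarrow\quad\rho(o_i,o_k)>5s.\tag{2}$$

For $x\in\Omega_i$, let $\psi_i(x)$ be the distance from $x$ to $\{p\in F_i:\rho(p,o_i)\le s\}$. All level sets of $\psi_i$ below are subsets of $\Omega_i$. We have

$$a_{c_i}(x)\le\psi_i(x)\le\rho(x,o_i)\le\psi_i(x)+s.\tag{3}$$

We need three properties.

*(i) The sets $\{\psi_i\le\delta\}$ are pairwise disjoint.* A common point would give $\rho(o_i,o_k)\le2(\delta+s)$, contrary to (2).

*(ii) The sets $\{\delta<\psi_i\le6s\}$ cover $B'$.* Let a $j$-clean pair $(c,o)$ see $x$. Some kept pair has $c$ in the subtree of $c_i$ and $\rho(o,o_i)\le5s$. By (3),
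$$\delta<a_c(x)\le a_{c_i}(x)\le\psi_i(x)\le4\delta+5s\le6s.$$

*(iii) Every point $x$ lies in at most $\tau$ of the sets $\{\psi_i\le\tau\}$.* The corresponding subtrees are nested. Let $k$ index a largest one, and take a shortest path from $x$ to $o_k$. Its length is at most $\tau+s\le2\tau$. For each relevant $i$, the path starts in $\Omega_i$ and finishes in a cluster outside the subtree of $c_i$, so it contains a point $p_i\in F_i$. We have $\rho(p_i,o_i)\le\rho(p_i,x)+\rho(x,o_i)\le4\tau$, and cleanliness gives $\rho(p_i,o_i)\le s$. By (2), the points $p_i$ are more than $3s$ apart. Their number is thus at most $1+2\tau/(3s)\le\tau$.

**Step 4: Growth.** Let $W(t)=\sum_i w(\psi_i^{-1}(t))$. By (i) and (1), $\int_0^\delta W\le1$. Since $\int_0^\delta dt/(t+2)>4/(\gamma\kappa)$, there is a level $t_0\in(0,\delta)$ with

$$(t_0+2)\,W(t_0)\le\gamma\kappa/4.\tag{4}$$

For $t_0<t\le\tau$, define

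$$X_i(t)=\{t_0\le\psi_i\le t\},\qquad U(t)=\sum_i\nu(X_i(t)).$$

By cleanliness, every point of $F_i$ has $\psi_i=0$ or $\psi_i>\tau$. So $X_i(t)$ avoids $F_i$, and it is a piece whose new ends lie at the levels $t_0$ and $t$. The function $U$ is continuous and piecewise linear, with $U'=W$. Properties (ii) and (iii) give

$$U(6s)\ge\kappa,\qquad U(\tau)\le\tau.\tag{5}$$

We try two sets of landmarks for $X_i(t)$. The first has one point from each cluster of $Z_{c_i}$, and is within $\psi_i(x)+1$ of $x$. The second is $\{o_i\}$, which is within $\psi_i(x)+s$ of $x$. Both give radius at most $L$. With either choice, (iii) shows that the old ends contribute at most $\tau\cdot2\tau\cdot3/L\le\gamma\kappa/4$ to the sum of $\mathrm{price}^+$ over all $i$.

Suppose that the first choice never gives the required flat patch, and the second never gives the required radial patch. Sum over $i$, using (4) and $t_0+s+1\le s(t_0+2)$. For all but finitely many $t\in(t_0,\tau)$, we obtain

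$$(t+2s)\,U'(t)+\gamma\kappa/2\ \ge\ \gamma\,U(t),\tag{6}$$

$$(t+2s)\,U'(t)+s\gamma\kappa/2\ \ge\ (1+\gamma)\,U(t).\tag{7}$$

For $t\ge6s$ we have $U\ge\kappa$, so (6) gives $(t+2s)U'\ge\frac\gamma2U$. Integrating,

$$U(t)\ge\kappa\Big(\frac{t+2s}{8s}\Big)^{\gamma/2}.$$

Thus $U\ge s\kappa$ once $t+2s$ reaches $u=8s^{1+2/\gamma}$, which is less than $\tau$. From there on, (7) gives $(t+2s)U'\ge(1+\frac\gamma2)U$. Since $\tau^{\gamma/2}=2u^2/\kappa$, a second integration yields

$$U(\tau)\ \ge\ \kappa\,(\tau/u)^{1+\gamma/2}\ \ge\ \kappa\,\tau\cdot\tau^{\gamma/2}/u^2\ =\ 2\tau .$$

This contradicts (5). ∎

## 5 Light Spanners for Cuts

Fix $G$, $d$, $\mathcal D$ and $\epsilon$. An edge set $H$ *serves* a labeling $g$ if some labeling $g'$ cuts only edges of $H$ and satisfies

$$\mathrm{cut}(g')\le(1+\epsilon)d,\qquad\mathrm{dist}_{\mathcal D}(g,g')\le\epsilon.$$

**Theorem 5.** *For every $r\ge 3$ and $\epsilon\in(0,\frac12)$ there is $K=K(r,\epsilon)\ge1$ with the following property. For every weighted $K_r$-minor-free graph, every $d>0$ and every $\mathcal D$, there is a random edge set $H$, always of weight at most $Kd$, that serves each $g\in\mathcal C(d)$ with probability at least $19/20$.*

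We need two auxiliary lemmas. The first divides a network into patches, and the second uses the patches to simplify a random labeling. In both, $\gamma\in(0,\frac1{10})$, and $L$ and $M$ are as in Lemma 4.

### 5.1 Decomposition and Rounding

**Lemma 6.** *Let $N$ be a $K_r$-minor-free network with no ends and $\nu(N)\le2$. Then $N$ can be cut into finitely many pieces $X$, each given landmarks $Q$ with radius at most $\gamma$, so that:*

1. *each $(X,Q)$ is either a patch or a "leftover" with $|Q|=1$;*
2. *the leftovers have total price at most $(1+4\beta)\gamma$;*
3. *$\sum_X b(X)\le K_0:=(2+4\beta)e^{4L/\gamma}$.*

*Proof.* We remove patches one at a time, cutting only at their ends. Let $R$ be the remaining network, and let $T$ be $1$ plus the sum of $b(X)$ over the removed patches. Each end of $R$ faces an end of a removed patch, so $b(R)\le T$.

While $\nu(R)\ge\gamma$, apply Lemma 4 to $R$ with $\lambda=\gamma/T$. The resulting patch has radius at most $\gamma$, and measuring distances in $N$ can only reduce its radius and price. Its removal multiplies $T$ by at most $1+2L\nu(X)/\gamma$. Hence $T\le e^{4L/\gamma}$ throughout.

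The process stops. A patch without ends is a union of components of $N$, and any other patch increases $T$ by at least the smallest edge weight.

Now $\nu(R)<\gamma$. Apply Lemma 3 to $R$ with $\Delta=\gamma/T$. The resulting components are the leftovers, each with one of its own points as landmark. Their ends weigh at most $T+4\beta\nu(R)/\Delta\le(1+4\beta)T$ in total. This gives the third claim, and multiplying by $\Delta$ gives the second. ∎

**Lemma 7.** *Let $G$ be $K_r$-minor-free, and let $g$ be a random labeling in $\mathcal C(1)$. There are a random edge set $H$, independent of $g$, and a random labeling $g'$ such that:*

1. *always, $g'$ cuts only edges of $H$, and $w(H)\le K_1:=K_0+2^M(K_0+2/\gamma)$;*
2. *$\mathbb E\,\mathrm{cut}(g')\le1+(5+4\beta)\gamma$;*
3. *$\Pr[g'(v)\ne g(v)]\le3\gamma$ for every vertex $v$.*

*Proof.* Put the edges of weight zero in $H$ and discard them. Set $g'=g$ on isolated vertices and discard those too. Turn what remains into a network $N$ without ends, using the lengths

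$$\ell_e=\Pr[g\text{ cuts }e]+\gamma/w(E).$$

Then $\nu(N)\le1+\gamma$.

Extend $g$ to $N$ by letting its value change at a uniformly random *switch point* on each edge that it cuts. A segment of length $z$ contains a switch point with probability at most $z$. Therefore, for all points $x,y$ and all pieces $X$,

$$\Pr[g(x)\ne g(y)]\le\rho(x,y),\qquad\mathbb E[\text{weight of the switch points in }X]\le\nu(X).\tag{8}$$

Apply Lemma 6. We define $g'$ separately on each piece. The *charge* of a labeling of $X$ is the weight of its switch points, plus the weight of the ends of $X$ at which it differs from $g$. An edge of $G$ cut by $g'$ contains either a switch point of $g'$ inside a piece, or a cutting point whose two sides disagree. In the second case, one side differs from $g$. So $\mathrm{cut}(g')$ is at most the total charge.

*Radial patches and leftovers.* Give the whole piece the label that $g$ assigns to its landmark. By (8), the expected charge is at most the price, and each point changes label with probability at most $\gamma$.

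*Flat patches.* For each pattern $\sigma\in\{0,1\}^Q$ of positive probability, draw a labeling $g_\sigma$ from the law of $g$ conditioned on $g|_Q=\sigma$. These draws are independent of $g$. Let $\hat g$ be the draw indexed by the actual pattern $g|_Q$. Then $\hat g$ has the same law as $g$ and agrees with it on $Q$. Applying (8) to both labelings gives

$$\Pr[\hat g(x)\ne g(x)]\le2\rho(x,Q).$$

The expected charge of $\hat g$ on $X$ is thus at most $\nu(X)+2\,\mathrm{price}(X,Q)\le(1+2\gamma)\nu(X)$.

Call a labeling *heavy* if its switch points in $X$ weigh more than $b(X)+\nu(X)/\gamma$. On $X$, set $g'=0$ if $\hat g$ is heavy, and $g'=\hat g$ otherwise. A constant labeling has charge at most $b(X)$, so the replacement can only lower the charge. By (8) and Markov's inequality, it happens with probability at most $\gamma$. Each point therefore changes label with probability at most $3\gamma$.

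This proves the third claim. The second follows from

$$\mathbb E\,\mathrm{cut}(g')\le(1+2\gamma)(1+\gamma)+(1+4\beta)\gamma\le1+(5+4\beta)\gamma .$$

Finally, add to $H$ every edge containing a cutting point. For each flat patch $X$ and each of its non-heavy draws $g_\sigma$, also add the edges containing the switch points of $g_\sigma$ in $X$. This set is independent of $g$ and contains every edge cut by $g'$. Its weight is at most $K_0+2^M\sum_X(b(X)+\nu(X)/\gamma)\le K_1$. ∎

### 5.2 Proof of Theorem 5

Scale the weights so that $d=1$, and put $\gamma=\epsilon^2/(20+16\beta)$. Let $g$ have any distribution on $\mathcal C(1)$, and apply Lemma 7. Markov's inequality gives

$$\Pr[\mathrm{cut}(g')>1+\epsilon]\le\frac{1+\epsilon/4}{1+\epsilon}\le1-\frac\epsilon2,\qquad\Pr[\mathrm{dist}_{\mathcal D}(g,g')>\epsilon]\le\frac{3\gamma}\epsilon\le\frac\epsilon4 .$$

So $H$ serves $g$ with probability at least $\epsilon/4$. Since $H$ is independent of $g$, some fixed set of weight at most $K_1$ does as well.

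There are finitely many labelings and edge sets. By the minimax theorem, there is one distribution on edge sets of weight at most $K_1$ that serves every fixed $g\in\mathcal C(1)$ with probability at least $\epsilon/4$. The union of $\lceil12/\epsilon\rceil$ independent draws fails to serve $g$ with probability at most $e^{-3}<1/20$. Take $K=\lceil12/\epsilon\rceil K_1$. ∎

## 6 Distance Approximation for Cuts in Minor-Free Graphs

**Theorem 8 (main theorem).** *For every $r\ge3$ and $\epsilon\in(0,\frac12)$ there are a number $q(r,\epsilon)$ and an active algorithm with the following guarantee. It is given any weighted $K_r$-minor-free graph and any $d>0$. For every unknown $\mathcal D$ and $f$, it outputs an $\epsilon$-estimate with probability at least $2/3$. It makes at most $q(r,\epsilon)$ non-adaptive label queries on $O(\mathrm{VC}/\epsilon^2)$ unlabeled examples, where $\mathrm{VC}$ is the VC-dimension of $\mathcal C((1+\epsilon)d)$.*

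For a connected graph with unit weights, $\mathrm{VC}=O(d+1)$. Indeed, any $2k$ vertices can be paired by edge-disjoint paths in a spanning tree, and a labeling that separates every pair cuts at least $k$ edges.

We begin with graphs of bounded treedepth and bounded total weight.

### 6.1 Sampling in Bounded Treedepth

Let $\Gamma$ be a graph of treedepth at most $h$ whose edges have nonnegative costs summing to at most $1$. Let $V$ be partitioned into sets $V_v$ indexed by the vertices of $\Gamma$, so that each labeling $y$ of $\Gamma$ induces a labeling of $V$. Define

$$\mathcal R=\big\{\big(\mathrm{dist}_{\mathcal D}(f,y),\ \text{cost of the edges cut by }y\big):\ y\text{ a labeling of }\Gamma\big\}\subseteq\mathbb R^2 .$$

**Lemma 9.** *Suppose $\mathcal D$ is known and $\eta\in(0,1)$. With $(2^h/\eta)^{O(h)}$ non-adaptive queries in the support of $\mathcal D$, one can output a compact set whose expected Hausdorff distance from $\mathcal R$ is at most $\eta$.*

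*Proof.* Add a dummy root to the forest for $\Gamma$, making a tree with at most $h+1$ levels. Assign each edge to its lower endpoint. Let $m(v)$ be the total probability and edge cost assigned to the subtree of $v$. Then $m(v)\le2$, and we discard subtrees with $m(v)=0$.

For a labeling $\sigma$ of the proper ancestors of $v$, let $\mathcal R_v(\sigma)\subseteq[0,1]^2$ be the set of pairs (error, cut cost) achievable in the subtree of $v$, divided by $m(v)$. With Minkowski sums,

$$\mathcal R_v(\sigma)=\bigcup_{a\in\{0,1\}}\Big(z_v(\sigma,a)+\sum_{u\text{ a child of }v}p_u\,\mathcal R_u(\sigma,a)\Big).\tag{9}$$

Here $p_u=m(u)/m(v)$, and $z_v(\sigma,a)$ is the normalized contribution of $v$ itself when it has label $a$.

Fix an integer $n$. We estimate (9) recursively, using the same queries for all $\sigma$ and $a$. The second coordinate of $z_v$ is known. Labeling $n$ samples from $\mathcal D$ conditioned on $V_v$ estimates the first with expected error at most $n^{-1/2}$. No samples are needed if $\mathcal D(V_v)=0$.

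At most $n$ children have $p_u\ge1/n$, and we recurse on all of them. Call the others *light*, and let $P$ be the sum of their $p_u$. If $P>0$, draw $n$ independent light children $u_1,\dots,u_n$ with probabilities $p_u/P$, and recurse on these. Suppressing $(\sigma,a)$, we replace the light part of the sum by

$$\frac Pn\sum_{k=1}^n\mathrm{conv}\,\mathcal R_{u_k}.\tag{10}$$

We bound the error of this replacement by the standard arguments behind the Shapley–Folkman theorem and the law of large numbers for random sets [AV75].

First, every point of $A=\sum_{u\text{ light}}p_u\,\mathrm{conv}\,\mathcal R_u$ is the mean of $\sum p_uY_u$ for some independent $Y_u\in\mathcal R_u$. The total variance is at most $2\sum p_u^2\le2/n$. So $A$ is within Hausdorff distance $\sqrt{2/n}$ of $\sum_{u\text{ light}}p_u\mathcal R_u$.

Second, the Hausdorff distance between compact convex sets is the largest difference between their support functions on the unit circle. In each direction, the support function of (10) is an average of $n$ independent bounded variables whose mean is the support function of $A$. Both functions are $\sqrt2$-Lipschitz. Summing the expected errors over a net of $\lceil n^{1/4}\rceil$ directions shows that (10) has expected distance $O(n^{-1/4})$ from $A$.

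Now substitute the recursive estimates for the children's sets. Convex hulls do not increase Hausdorff errors. A weighted Minkowski sum has at most the weighted sum of the errors, and our weights total at most $1$. A union of two sets has at most the sum of their errors. Thus the worst expected error $e_k$ for a subtree with at most $k$ levels satisfies

$$e_k\le2e_{k-1}+O(n^{-1/4}),\qquad e_0=0.$$

Taking $n=O((2^h/\eta)^4)$ and multiplying the root's estimate by its value of $m$ gives the required accuracy. Each call makes at most $n$ queries and $2n$ recursive calls, for at most $(3n)^{h+1}$ queries in all. No choice of query depends on a label. ∎

### 6.2 Proof of Theorem 8

First suppose that $\mathcal D$ is known. Put $\xi=\epsilon/4$ and $K=K(r,\xi)$. The algorithm has four steps.

1. Draw $H$ from Theorem 5 with accuracy $\xi$. Contract all edges outside $H$, dropping loops and adding the weights of parallel edges. The result is $K_r$-minor-free and has total weight at most $Kd$. Its labelings correspond, with the same cut weights, to the labelings of $G$ that cut only edges of $H$.
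2. By Lemma 2, delete edges of weight at most $\xi d$ to obtain a graph $\Gamma$ of treedepth at most $h(r,\xi/K)$.
3. Divide the remaining weights by $Kd$ to get costs. Apply Lemma 9 with $\eta=\xi/(20K)$, obtaining a set $\hat{\mathcal R}$.
4. Output the least first coordinate $\hat\alpha$ of a point of $\hat{\mathcal R}$ whose second coordinate is at most $(1+2\xi)/K$. If there is no such point, output $0$.

The number of queries is bounded in terms of $r$ and $\epsilon$. Fix $g\in\mathcal C(d)$ attaining $\mathrm{opt}(f,d)$. With probability at least $9/10$, the set $H$ serves $g$ and $\hat{\mathcal R}$ is within $\xi/K$ of $\mathcal R$. Assume both events.

Since $H$ serves $g$, some point of $\mathcal R$ has coordinates at most $\mathrm{opt}(f,d)+\xi$ and $(1+\xi)/K$. A nearby point of $\hat{\mathcal R}$ is eligible in step 4. Conversely, the point chosen in step 4 is close to the point of a labeling with error at most $\hat\alpha+\xi$ and cut weight at most $(1+3\xi)d$ in $\Gamma$. That labeling has cut weight at most $(1+4\xi)d$ in $G$. Therefore

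$$\mathrm{opt}(f,(1+\epsilon)d)-\epsilon/4\ \le\ \hat\alpha\ \le\ \mathrm{opt}(f,d)+\epsilon/2 .$$

For unknown $\mathcal D$, we use the reduction of [BH18]. Draw $O(\mathrm{VC}/\epsilon^2)$ examples and run the algorithm on their empirical distribution, so that all queries lie in the sample. By uniform convergence, with probability at least $9/10$ every member of $\mathcal C((1+\epsilon)d)$ has empirical error within $\epsilon/2$ of its true error. The output is thus an $\epsilon$-estimate with probability at least $4/5$. ∎

### 6.3 Other Forms of the Guarantee

**Corollary 10.** *Each of the following quantities can be estimated to $\pm\epsilon$ in the active model, with a number of labels depending only on $r$ and $\epsilon$:*

1. *$\min_g\big(\mathrm{dist}_{\mathcal D}(f,g)+\theta\,\mathrm{cut}(g)\big)$, for any $\theta>0$ and any weighted $K_r$-minor-free graph;*
2. *$\mathrm{opt}(f,d)$, for any integer $d\ge1$ and any forest with unit weights.*

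*Proof.* Put $\xi=\epsilon/3$.

For the first quantity, let $d_k=k\xi/\theta$ for $1\le k\le\lceil1/\xi\rceil$. Compute a $\xi$-estimate $\hat\alpha_k$ for each budget $d_k$, taking medians of repetitions so that all succeed together. Output $\min_k(\hat\alpha_k+\theta d_k)$. An optimal $g$ has $\theta\,\mathrm{cut}(g)\le1$. Rounding its cut weight up to some $d_k$ shows that the output exceeds the optimum by at most $2\xi$. In the other direction, every term is at least the optimum minus $\xi+\xi\theta d_k$, and $\xi+\xi\theta d_k\le3\xi$.

For the second, suppose a labeling of a forest cuts $k>d$ edges. More than $k$ of its monochromatic components touch a cut edge. Flipping the least probable of these changes probability mass at most $1/d$ and lowers the cut. At most $\xi d$ flips take a member of $\mathcal C((1+\xi)d)$ into $\mathcal C(d)$. So $\mathrm{opt}(f,d)\le\mathrm{opt}(f,(1+\xi)d)+\xi$, and a $\xi$-estimate suffices. ∎

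A larger factor in the budget lets us bypass the Patch Lemma.

**Proposition 11.** *On weighted $K_r$-minor-free graphs, $O(\epsilon^{-4})$ active label queries suffice to output, with probability at least $2/3$, a number between $\mathrm{opt}(f,\Lambda d)-\epsilon$ and $\mathrm{opt}(f,d)+\epsilon$, where $\Lambda=O(r/\epsilon)$.*

*Proof.* Let $d=1$. As before, it suffices to achieve additive error $\epsilon/2$ for a known distribution, with probability at least $4/5$.

For a random $g\in\mathcal C(1)$, use the lengths from the proof of Lemma 7, and apply Lemma 1 with $\Delta=\epsilon/40$. We obtain a partition with edges of weight at most $\Lambda=80\beta/\epsilon$ between its parts. Giving each part the label of a fixed representative moves $g$ by at most $\epsilon/40$ in expectation. By minimax and Markov's inequality, there is a random partition with this weight bound such that each fixed $g\in\mathcal C(1)$ is, with probability at least $9/10$, within $\epsilon/4$ of a labeling that is constant on parts.

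All such labelings lie in $\mathcal C(\Lambda)$. The distance from $f$ to them is $\mathbb E_x\min\{p_x,1-p_x\}$, where $p_x$ is the mean of $f$ on the part containing $x$. Sampling $O(\epsilon^{-2})$ parts and labeling $O(\epsilon^{-2})$ points in each estimates this to $\pm\epsilon/4$ with probability at least $9/10$. ∎

## 7 Lower Bound Results

The lower bound holds even for adaptive algorithms that know $\mathcal D$ and may query any vertex. Its central limit argument is of the kind used for majority functions in [MORS09, BO10].

**Theorem 12.** *For all $q$ and $\Lambda\ge1$ there is $r$ with the following property. Every graph with a $K_r$ minor has edge weights, a distribution $\mathcal D$ and a budget $d$ for which no $q$-query algorithm distinguishes $f\in\mathcal C(d)$ from $\mathrm{opt}(f,\Lambda d)\ge1/16$ with success probability $2/3$.*

*Proof.* We write labels as $\pm1$. Start with the hypercube $\{\pm1\}^n$, the uniform distribution and edge weights $2^{1-n}$. Then $\mathrm{cut}(g)=\sum_i\mathrm{Inf}_i(g)$, where $\mathrm{Inf}_i(g)$ is the probability that flipping coordinate $i$ changes $g$.

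For odd $k$, draw independent uniform indices $i_1,\dots,i_k\in[n]$ and signs $\zeta_1,\dots,\zeta_k$. Define

$$Y_k(x)=\frac1{\sqrt k}\sum_{j=1}^k\zeta_jx_{i_j},\qquad f_k=\mathrm{sign}(Y_k).$$

The function $f_k$ depends on at most $k$ coordinates, so $f_k\in\mathcal C(k)$.

Suppose the indices are distinct. Then $\mathbb E_xY_k^2=1$ and $\mathbb E_xY_k^4\le3$, so Hölder's inequality gives $\mathbb E_x[f_kY_k]=\mathbb E_x|Y_k|\ge1/\sqrt3$. Since $|\mathbb E_x[g(x)x_i]|\le\mathrm{Inf}_i(g)$, every $g\in\mathcal C(\sqrt k/20)$ has $\mathbb E_x[gY_k]\le1/20$. By Cauchy–Schwarz,

$$\tfrac12\le\mathbb E_x[(f_k-g)Y_k]\le2\sqrt{\mathrm{dist}_{\mathcal D}(f_k,g)} .$$

Hence distinct indices imply

$$\mathrm{opt}(f_k,\sqrt k/20)\ge1/16.\tag{11}$$

Now fix $q$ query points. The answers of $f_k$ are the signs of a sum of $k$ independent vectors in $\{\pm1\}^q$. Their common law $\pi$ has mean zero and does not depend on $k$. We claim that as $k\to\infty$, the probability of each answer pattern converges, uniformly in $\pi$, to its probability for the centered Gaussian with the covariance of $\pi$.

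If not, take a sequence of counterexamples with $k\to\infty$, and pass to a subsequence along which the covariances converge to a matrix $\Sigma$. The corresponding Gaussians converge in law to $\mathcal N(0,\Sigma)$. By the Lindeberg central limit theorem, so do the normalized sums. Since $\Sigma$ has unit diagonal, the limit gives no mass to coordinate hyperplanes. The two pattern probabilities therefore have the same limit, a contradiction.

Choose odd $k$ so that, for every odd $k'\ge k$, every $n$ and all query points, each pattern has probabilities under $f_k$ and $f_{k'}$ that differ by at most $2^{-q}/10$. Put $d=k$, and choose odd $k'\ge(20\Lambda k)^2$. Take $n$ so large that $k'$ random indices are distinct with probability at least $0.99$.

A deterministic algorithm making $q$ queries has at most $2^q$ leaves, and each leaf is an answer pattern on fixed points. Its acceptance probabilities on $f_k$ and $f_{k'}$ thus differ by at most $1/10$. By averaging, the same holds for randomized algorithms. But by (11), a correct algorithm has a difference of at least $\frac23-\frac13-0.01$.

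Finally, let $r=2^n$, and take any graph with a $K_r$ minor. Index its branch sets by the hypercube, and let $\mathcal D$ be uniform on one representative from each. Give weight $\Lambda d+1$ to the edges inside branch sets. For each hypercube edge, give weight $2^{1-n}$ to one edge between the corresponding branch sets. All other edges get weight zero.

Every member of $\mathcal C(\Lambda d)$ is now constant on each branch set. A hypercube labeling extends to the graph, constant on each branch set and equal to $1$ elsewhere, with the same cut weight and the same value of $\mathrm{opt}(\cdot,\Lambda d)$. Each query to the extension takes at most one query on the hypercube, so the lower bound transfers. ∎

**Corollary 13.** *For a family $\mathcal G$ of finite graphs, the following are equivalent. In the last two statements, the bound on queries is uniform over the members of $\mathcal G$, their edge weights, the budget and the distribution.*

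1. *For some $r$, no member of $\mathcal G$ has a $K_r$ minor.*
2. *For every $\epsilon>0$, an $\epsilon$-estimate can be obtained from a bounded number of active label queries.*
3. *For some $\Lambda\ge1$, a bounded number of queries distinguishes $f\in\mathcal C(d)$ from $\mathrm{opt}(f,\Lambda d)\ge1/16$ when $\mathcal D$ is known.*

*Proof.* The first statement implies the second by Theorem 8. The second implies the third, with $\epsilon=1/40$ and $\Lambda=2$. The third implies the first by Theorem 12. ∎

We do not know whether $q(r,\epsilon)$ can be made polynomial in $1/\epsilon$, or whether the factor $1+\epsilon$ in the budget can be removed for all weighted minor-free graphs.
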